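# Spline-based estimation of a zero-inflated Poisson regression single-index model with heavy-tailed counts

Claude

*Autonomous unpublished manuscript*

**Abstract** In a zero-inflated Poisson (ZIP) regression single-index model, an unbounded linear covariate can give the counts an infinite variance or an infinite mean. We study the spline likelihood estimator in this situation, assuming bounded index covariates, a sufficiently smooth link, moment and non-degeneracy conditions on the design, and a suitable number of knots. If the Fisher information is finite, the estimator is efficient without any further moment of the counts. If the Poisson mean has tail index $\gamma\le1$, the information is infinite. The estimator is then asymptotically normal under a random normalization, its Poisson coefficients converge faster than $n^{-1/2}$, and likelihood ratio statistics keep their chi-squared limits. For a link with Lipschitz third derivative and an index density bounded away from zero, cubic splines cover every $\gamma\ge1/5$. When the linear and index covariates are independent and regular, we also find the exact local minimax rate for every $0<\gamma<1$ and every link smoothness $r\ge2$. The rate changes form at $\gamma=1/4$.

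**Keywords** B-spline · Heavy tails · Infinite Fisher information · Minimax rate · Single-index model · Zero-inflated Poisson regression

## 1 Introduction

A count with excess zeros is commonly described through a latent indicator $B$ of susceptibility. With probability $\pi$ we have $B=0$ and the count is zero. Otherwise $B=1$ and the count is Poisson with mean $\lambda$, so that

$$\Pr(y=j)=\pi I_{\{j=0\}}+(1-\pi)e^{-\lambda}\lambda^j/j!,\qquad j=0,1,\ldots. \tag{1}$$

Lambert (1992) let $\operatorname{logit}\pi$ and $\log\lambda$ be linear in covariates. Lam et al. (2006) added a nonparametric term, and Wang et al. (2015) and Lu and Li (2016) used a single index. The main theorem of Lu and Li (their Theorem 2) asserts that the spline likelihood estimator of the regression parameters is asymptotically normal and efficient at rate $n^{1/2}$.

That theorem assumes conditionally sub-Gaussian errors. No distribution (1) with $\pi<1$ and $\lambda>0$ is sub-Gaussian. The natural substitute, a uniform sub-exponential bound, forces the conditional variance to be bounded. This is a serious restriction, because the logarithmic link turns an exponential covariate into a Pareto mean. In the simulation of Lu and Li, a covariate is exponential with mean 2 and has coefficient $0.4$, so the counts have no moment of order $5/4$. With a coefficient of $0.5$ or more, their mean and the Fisher information would be infinite.

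Later work has relaxed other assumptions. Wang and Cao (2018) proved efficiency of spline estimators in generalized partially linear single-index models. Kuchibhotla and Patra (2020) reduced the smoothness required of the link, for bounded covariates and sub-Gaussian errors. Kuchibhotla et al. (2023) allowed errors with finitely many moments for a convex link, and Llop et al. (2026) proposed a robust estimator for the partially linear ZIP model. We know of no efficiency theorem for the present model that allows counts of infinite variance, and of no limit theorem or minimax rate when the information is infinite.

Heavy tails play an unusual role here, since a large count measures $\log\lambda$ very precisely. In a parametric model one normalizes by the accumulated information (Fahrmeir and Kaufmann 1985), which the largest counts may dominate. With an unknown link, an isolated large count only fixes the link at one point. We show that the spline absorbs such counts, so that the information about the regression parameters is governed by capped Poisson means.

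This yields three results, under the design, smoothness and knot conditions of Sects. 3 and 4.

- The efficiency conclusion of Lu and Li holds for the spline likelihood estimator under finite Fisher information (Theorem 1). The index density may vanish at its end points.
- Normality and likelihood ratio inference extend to infinite information, where the convergence is faster than $n^{-1/2}$. Heavier tails require a smoother link (Theorem 2 and Corollary 1).
- For independent linear and index covariates and tail index $0<\gamma<1$, the local minimax rate is determined up to constants (Theorem 3).

Section 2 gives the model and the estimator. Section 3 states its asymptotic properties, and Sect. 4 the minimax rate. The Appendix contains the proofs.

## 2 Model and method

### 2.1 ZIP regression single-index model

Let $\mathbf x\in\mathbb R^p$, $\mathbf z\in\mathbb R^d$ with $d\ge2$, and $\mathbf w=(1,\mathbf x^{\rm T},\mathbf z^{\rm T})^{\rm T}$. We observe $n$ independent copies of $(y,\mathbf w)$, where $y$ given $\mathbf w$ follows (1) with

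$$\eta_1=\operatorname{logit}\pi=\mathbf w^{\rm T}\alpha,\qquad \eta_2=\log\lambda=\mathbf x^{\rm T}\beta+\psi(u_\phi). \tag{2}$$

Here $\zeta=((1-|\phi|^2)^{1/2},\phi^{\rm T})^{\rm T}$, and $u_\phi=u_\phi(\mathbf z)=\{\mathbf z^{\rm T}\zeta-c_1(\phi)\}/c_2(\phi)$ is the index rescaled to $[0,1]$. The functions $c_1$ and $c_2>0$ are known, Lipschitz, and twice continuously differentiable near the true value. The intercept of $\eta_2$ is absorbed in $\psi$.

Put $\vartheta=(\beta,\phi)$ and $\theta=(\alpha,\vartheta)$. The parameter $\theta$ ranges over a compact set $\Theta$ on which $|\phi|<1$. True values carry the subscript 0. Without arguments, $\pi$, $\lambda$, $\eta$ and $u$ are evaluated at the truth.

### 2.2 Spline estimator

Let $\mathcal S_n$ be the space of splines of order $l$ on $q=q_n\to\infty$ equal subintervals of $[0,1]$. Let $\ell_n(\theta,\psi)$ be the log-likelihood. The estimator $(\hat\theta,\hat\psi)$ maximizes $\ell_n$ over $\Theta\times\{s\in\mathcal S_n:\|s\|_\infty\le K\}$, where $K$ is a constant.

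For a fixed matrix $\mathbf H$, let $lrt(\mathbf H)$ be twice the decrease in this maximum caused by the constraint $\mathbf H\theta=\mathbf H\theta_0$.

## 3 Asymptotic results

Write $\|g\|_2^2=Eg^2(u)$, $\dot u=\partial u_\phi/\partial\phi$ at $\phi_0$, and

$$\mathbf v=\begin{pmatrix}\mathbf x\\ \psi_0'(u)\dot u\end{pmatrix},\qquad \mathbf X=\begin{pmatrix}\mathbf w^{\rm T}&0\\0&\mathbf v^{\rm T}\end{pmatrix},\qquad \mu(\Lambda)=E\{I_{\{y>0\}}(\lambda\wedge\Lambda)\}.$$

Let $C^r$ be the Hölder class whose derivative of order $\lceil r\rceil-1$ has exponent $r-\lceil r\rceil+1$. Thus $r=4$ means a Lipschitz third derivative, as in Lu and Li. The letters $c$ and $C$ denote positive constants.

**(C1)** $\theta_0$ is interior to $\Theta$, $\psi_0\in C^r$ with $r\ge2$, $\|\psi_0\|_\infty<K$, and $l\ge\max(4,r)$.

**(C2)** $\mathbf z$ is bounded, $E|\mathbf x|^m<\infty$ for some $m>2$, and $E\mathbf w\mathbf w^{\rm T}$ is nonsingular. Also $Ey^\delta<\infty$ for some $\delta>0$.

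**(C3)** For some $a\ge0$ and all $\phi$ near $\phi_0$, the density of $u_\phi$ at $t$ lies between $c\{t(1-t)\}^a$ and $C\{t(1-t)\}^a$.

**(C4)** For each $\epsilon>0$, $E\min[1,\{\mathbf x^{\rm T}\beta+g(u_\phi)-\log\lambda\}^2]$ is bounded away from zero over measurable $g$ and $\theta\in\Theta$ with $|\vartheta-\vartheta_0|\ge\epsilon$.

**(C5)** There is a constant $C_0$ such that, for all $\Lambda\ge1$,

(a) $E\{I_{\{y>0\}}(\lambda\wedge\Lambda)\mid u\}\le C\mu(\Lambda)$;

(b) for all $\phi$ near $\phi_0$, vectors $\mathbf t$ and square integrable $g$,

$$E\big[I_{\{y>0,\ |\mathbf x|\le C_0\log2\Lambda\}}(\lambda\wedge\Lambda)\{\mathbf v^{\rm T}\mathbf t+g(u_\phi)\}^2\big]\ge c\mu(\Lambda)\Big(|\mathbf t|^2+\frac{\|g\|_2^2}{\log^22\Lambda}\Big).$$

*Remark 1* Condition C4 is an identifiability condition. Condition C5 says that the design remains non-degenerate when it is weighted by capped means. If $Ey<\infty$, then (a) says that $E(y\mid u)$ is bounded, and (b) need only be checked at $\Lambda=1$.

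For examples, assume C1 and C2, let $\psi_0$ be non-constant, and let $\mathbf z$ be independent of $\mathbf x$ and uniform on a convex body or on the unit sphere of $\mathbb R^3$. Then $\psi_0(u)$ varies along the level sets of $u_\phi$ for $\phi\ne\phi_0$. For $\phi$ near $\phi_0$, so does each nonzero linear combination of $\psi_0'(u)\dot u$. Since $\mathbf z$ is bounded, the weight $E\{I_{\{y>0\}}(\lambda\wedge\Lambda)\mid\mathbf w\}$ is comparable to a function of $\mathbf x$ alone. Hence C4 and C5(a) hold. Part (b) holds if the reweighted law of $\mathbf x$ gives mass at least $c$ to $\{|\mathbf x|\le C_0\log2\Lambda\}$ and has covariance bounded below there. This is so when $Ey<\infty$, and under C6 of Sect. 4.

In C3, $a=0$ for the sphere and $a=(d-1)/2$ for a ball. For a cube, $a=d-1$ if no coordinate of $\zeta_0$ vanishes.

For $0<k<n\Pr(y>0)$, let $\Lambda(k)$ solve $n\mu(\Lambda)=k\Lambda$. Define

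$$\Lambda^-=\Lambda(q^{1+a}\log^4n),\quad \Lambda^+=\Lambda(q^{3/4}),\quad N^\pm=n\mu(\Lambda^\pm),\quad \bar q=q+N^+q^{-2r}.$$

The numbers $N^-\le N^+$ are effective sample sizes. Both have order $n$ if $Ey<\infty$. We require of the knots that, for some $\epsilon>0$,

$$\bar q=O(q^2),\qquad \bar q(\bar q\,n^{2/m}+q^{1+a})=O(n^{1-\epsilon}),\qquad N^+q^{3+a}\bar q^2/(N^-)^2=O(n^{-\epsilon}). \tag{3}$$

Explicit ranges are given in Remark 2 and Corollary 1.

Let $\dot\ell=(\dot\ell_1,\dot\ell_2)^{\rm T}$ be the score of (1) for $\eta$, and $\mathbf F(\eta)$ its covariance. Since $F_{22}=(1-\pi)\lambda+O(1)$, the Fisher information is finite exactly when

$$E\{y(1+|\mathbf x|^2)\}<\infty. \tag{4}$$

In that case the efficient score and information are those of Lu and Li:

$$\ell^*=\mathbf X^{\rm T}\dot\ell-\mathbf h^*(u)\dot\ell_2,\qquad \mathbf h^*(u)=\frac{E(\mathbf X^{\rm T}\dot\ell\,\dot\ell_2\mid u)}{E(\dot\ell_2^2\mid u)},\qquad \mathbf I(\theta_0)=E\ell^*\ell^{*\rm T}.$$

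With the infimum taken over vectors of splines in $\mathcal S_n$, put

$$\tau_n=E\Big[(1+y)\{1+|\mathbf x|^2+|\mathbf h^*(u)|^2\}\min\Big\{1,\frac{q^{1+a}(1+\lambda)}n\Big\}\Big]+\inf_{\mathbf s}\|\mathbf h^*-\mathbf s\|_2^2 .$$

**Theorem 1** (Efficiency under finite information) *Suppose C1–C5, (3) and (4) hold. Then $\tau_n\to0$ and $\mathbf I(\theta_0)$ is nonsingular. If $nq^{-2r}\tau_n\to0$, in particular if $nq^{-2r}=O(1)$, then*

$$n^{1/2}(\hat\theta-\theta_0)=\mathbf I^{-1}(\theta_0)\,n^{-1/2}\sum_{i=1}^n\ell_i^*+o_p(1)\to N(0,\mathbf I^{-1}(\theta_0))$$

*and $lrt(\mathbf H)\to\chi^2_{\operatorname{rank}\mathbf H}$ in distribution, and $\|\hat\psi-\psi_0\|_2=O_p\{(q/n)^{1/2}+q^{-r}\}$.*

*Remark 2* If $2r>5+a$ and $m>2r/(r-1)$, then $q\asymp n^{1/(2r)}$ meets all the requirements on $q$. Efficiency then needs no moment of $y$ beyond (4) and no smoothness of $\mathbf h^*$.

For $r=m=4$ and $a\le3$, condition (3) holds for $q\asymp n^\nu$ with $1/10<\nu<1/(5+a)$. This contains the range $1/10<\nu<1/8$ of Lu and Li. In their simulation design with independent covariates, $a=2$, $\mathbf h^*$ is Lipschitz, and $\tau_n=O\{(q^3/n)^{t}+q^{-2}\}$ for every $t<1/4$. Theorem 1 therefore covers that design for $3/29<\nu<1/7$, including the choice $\nu=1/9$ that is optimal for $\psi_0$.

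Without (4), it matters which of the observations with large means are susceptible. Call observation $i$ *large* if $\lambda_i>\log^2n$ and *moderate* otherwise. Put $\mathbf F_i=\mathbf F(\eta_i)$ for moderate $i$, and $\mathbf F_i=\operatorname{diag}(0,B_i\lambda_i)$ for large $i$. Define the matrix $\mathbf I_n$ by

$$\Delta^{\rm T}\mathbf I_n\Delta=\min_{s\in\mathcal S_n}\sum_{i=1}^n\big|\mathbf F_i^{1/2}\{\mathbf X_i\Delta-(0,s(u_i))^{\rm T}\}\big|^2.$$

**Theorem 2** (Asymptotic normality without finite information) *Suppose C1–C5 and (3) hold, and $N^+q^{-2r}=O(n^{-\epsilon})$ for some $\epsilon>0$. Then $\mathbf I_n^{1/2}(\hat\theta-\theta_0)$ converges in distribution to a standard normal vector, and $lrt(\mathbf H)\to\chi^2_{\operatorname{rank}\mathbf H}$. Moreover,*

$$\hat\alpha-\alpha_0=O_p(n^{-1/2}),\qquad \hat\vartheta-\vartheta_0=O_p\{(N^-)^{-1/2}\}.$$

**Corollary 1** (Power tails) *Suppose C1–C5 hold, $\mathbf x$ has all moments, and $\Pr(y>0,\lambda>t)\asymp t^{-\gamma}$ as $t\to\infty$, where $0<\gamma\le1$. Let $q\asymp n^\nu$ with*

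$$\max\{2+a,\ (5+a)\gamma+(2a+\tfrac54)(1-\gamma)\}<1/\nu<2r\gamma+\tfrac34(1-\gamma). \tag{5}$$

*Then the conclusions of Theorem 2 hold. Here $N^-\asymp n\{n/(q^{1+a}\log^4n)\}^{1/\gamma-1}$ if $\gamma<1$, and $N^-\asymp n\log n$ if $\gamma=1$.*

*Remark 3* For any $\gamma$ and $a$, the range (5) is non-empty when $r$ is large enough. For $r=4$, $a=0$ and $\gamma\ge1/5$, it is the non-empty interval $4/(3+29\gamma)<\nu<4/(5+15\gamma)$. Confidence sets obtained by inverting $lrt$ require no estimate of $\mathbf I_n$. Knots chosen from the data are not covered.

## 4 Optimal rate of convergence

We now ask how fast $\vartheta$ can be estimated by any method when $\gamma<1$. Two more conditions are used.

**(C6)** $\mathbf x$ and $\mathbf z$ are independent. For some $0<\gamma<1$ and every $t\ge0$, $\Pr(B=1,\mathbf x^{\rm T}\beta_0>t)\le Ce^{-\gamma t}$. There are also points $\bar{\mathbf x}_t$ with $\bar{\mathbf x}_t^{\rm T}\beta_0=t$ and $|\bar{\mathbf x}_t|\le Ct$ such that, for all unit vectors $\mathbf e$ and real $b$,

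$$\Pr(B=1,\ |\mathbf x-\bar{\mathbf x}_t|\le C,\ |\mathbf e^{\rm T}\mathbf x-b|\ge c)\ge ce^{-\gamma t}.$$

**(C7)** There is a closed interval $\mathcal U\subset(0,1)$ of positive length on which $\psi_0'\ne0$. For $\phi$ near $\phi_0$ and $t\in\mathcal U$, the eigenvalues of $\operatorname{Var}(\partial u_\phi/\partial\phi\mid u_\phi=t)$ are at least $c$. For each 1-Lipschitz $f$, the map $t\mapsto E\{f(\mathbf z)\mid u_\phi=t\}$ is $C$-Lipschitz on $\mathcal U$.

These conditions hold in the independent-covariate design of Lu and Li if the coefficient $0.4$ is replaced by any $b>1/2$. Then $\gamma=1/(2b)$.

Let

$$\mathcal N_n=\{(\theta,\psi):|\theta-\theta_0|\le1/\log n,\ \|\psi-\psi_0\|_{C^r}\le\delta_0\},$$

and, with $k_n=\lceil n^{1/(1+2r\gamma)}\rceil$, put

$$\varepsilon_n=\begin{cases}k_n^{-r-1/2},&1/4<\gamma<1,\\ k_n^{-r-1/2}(\log n)^{-1/2},&\gamma=1/4,\\ k_n^{-r-1/(1+4\gamma)},&0<\gamma<1/4.\end{cases}$$

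**Theorem 3** (Minimax rate) *Suppose C1–C7 hold and $\delta_0>0$ is small enough.*

*(a) There are estimators $\check\vartheta$ such that*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mathcal N_n}\Pr(|\check\vartheta-\vartheta|>M\varepsilon_n)=0.$$

*(b) There is $c>0$ such that all estimators $\check\phi$ satisfy*

$$\liminf_{n\to\infty}\sup_{\mathcal N_n}\Pr(|\check\phi-\phi|\ge c\varepsilon_n)\ge1/4.$$

*Remark 4* About $k_n$ counts measure $\log\lambda$ with error $k_n^{-r}$, which is also the error of interpolating the link between them. Averaging over these counts gives the first rate. For $\gamma<1/4$, a few pairs of still larger counts with nearly equal indices carry more information.

The estimator in (a) updates a spline estimator by differencing such pairs, and it uses $\gamma$, $r$, $\bar{\mathbf x}_t$ and $\mathcal U$. Differencing to remove a smooth component is a known device (Yatchew 1997). We do not claim that $\hat\vartheta$ itself attains $\varepsilon_n$.

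## A Appendix

### A.1 Notations and lemmas

The symbol $\lesssim$ hides a constant. For random quantities, it means that the inequality holds with probability tending to one. We write $A_n\prec a_n$ if $A_n=O_p(n^\epsilon a_n)$ for every $\epsilon>0$. When the two sides depend on an argument, the $O_p$ factor is common to all its values.

Lemmas 1–5 assume C1–C5 and (3). Put

$$\kappa=(q^{1+a}/N^-)^{1/2},\qquad \delta_n=\kappa q\bar q\,(N^+/N^-)^{1/2},\qquad M_n=n^{1/m}.$$

By C2, $n\lesssim N^-\le N^+\le n^C$, $\max_i(y_i+B_i\lambda_i)\lesssim n^C$, and $\max_i|\mathbf w_i|=O_p(M_n)$. By (3),

$$\delta_n+\bar qM_nn^{-1/2}+q^{1+a}\bar q/n=O(n^{-c}),\qquad \kappa q+\kappa\bar q^{3/2}\lesssim\delta_n. \tag{6}$$

There is $\psi^\circ\in\mathcal S_n$ with $\|\psi^\circ-\psi_0\|_\infty\lesssim q^{-r}$ and $\|(\psi^\circ-\psi_0)'\|_\infty\lesssim q^{1-r}$ (de Boor 2001, Chap. XII). Equivalence of norms on polynomials, applied on each subinterval, and C3 give

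$$\|s\|_\infty^2\lesssim q^{1+a}\|s\|_2^2,\qquad\|s'\|_\infty\lesssim q\|s\|_\infty,\qquad s\in\mathcal S_n. \tag{7}$$

The ZIP law is an exponential family with statistic $(I_{\{y>0\}},y)$ and natural parameter $(-\log(1+e^{\eta_1+\lambda}),\eta_2)$. Thus $\mathbf F$ is positive definite, and the Hellinger distance is comparable to the Euclidean distance on compact sets of $\eta$. The law of $y$ given $y>0$ has variance at least $c\lambda$. Comparison with this law and with the complete data $(B,y)$ gives

$$c\Pr(y>0\mid\mathbf w)\operatorname{diag}(0,\lambda)\preceq\mathbf F(\eta)\preceq\operatorname{diag}\{1,(1-\pi)\lambda\}. \tag{8}$$

Let $\mathcal G$ be generated by all $\mathbf w_i$ and by the $B_i$ of the large observations. Put $\xi_i=\dot\ell(\eta_i;y_i)$ for moderate $i$, and $\xi_i=(0,B_i(y_i-\lambda_i))^{\rm T}$ for large $i$. Given $\mathcal G$, the $\xi_i$ are independent and centered, with covariances $\mathbf F_i$.

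For $f,g\in(\mathbb R^2)^n$ define

$$\langle f,g\rangle_n=\sum_if_i^{\rm T}\mathbf F_ig_i,\qquad S(f)=\sum_if_i^{\rm T}\xi_i,\qquad Q(f)=S(f)-\tfrac12\|f\|_n^2,$$

and $|f|_\infty=\max_i|f_i|$. A scalar array $(f_i)$ is identified with $((0,f_i)^{\rm T})$, and a function $g$ with the array $(g(u_i))$. Let $\Pi$ be the projection onto $\mathcal S_n$ for $\langle\cdot,\cdot\rangle_n$, and let $\Pi^\perp=1-\Pi$. Set

$$\mathbf X^*=\Pi^\perp\mathbf X,\qquad \mathbf b=-\Pi^\perp\psi_0=-\Pi^\perp(\psi_0-\psi^\circ).$$

Then $\mathbf I_n=\langle\mathbf X^*,\mathbf X^*\rangle_n$. For a candidate $(\theta,s)$ write $\Delta=\theta-\theta_0$ and $R=\|\mathbf X^*\Delta\|_n$. Let $e=e(\theta,s)$ be the array of differences between its predictors (2) and the true ones.

**Lemma 1** *Uniformly in $\Delta$ and $s\in\mathcal S_n$,*

$$n\|s\|_2^2\lesssim\|s\|_n^2,\quad \|s\|_\infty\prec\kappa\|s\|_n,\quad n|\Delta_\alpha|^2+N^-|\Delta_\vartheta|^2\lesssim R^2,\quad\|\Pi\mathbf X\Delta\|_\infty\prec\kappa R. \tag{9}$$

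*For $|\Delta|\le1/\log n$ we also have $n|\Delta_\alpha|^2\lesssim\|e\|_n^2$, $\ \|s-\psi^\circ\|_2^2\lesssim\|e\|_n^2/n+q^{-2r}$, and*

$$N^-(|\Delta_\vartheta|^2+\|s-\psi^\circ\|_2^2)+\sum_i|e_i|^2\prec\|e\|_n^2+\bar q. \tag{10}$$

**Lemma 2** (Absorption of large counts) *Uniformly over scalar arrays $f$,*

$$\|\Pi^\perp f\|_n\prec(N^+)^{1/2}|f|_\infty,\qquad\|\Pi f\|_\infty\prec\kappa(N^+)^{1/2}|f|_\infty.$$

**Lemma 3** *(a) Let $f(\theta,s)$ be a $\mathcal G$-measurable family of arrays indexed by the sieve, Lipschitz with constant at most $n^C$. Uniformly over the family,*

$$|S(f)|\prec q^{1/2}\|f\|_n+q|f|_\infty+n^{-1}.$$

*(b) Uniformly over sieve points with $|\Delta|\le1/\log n$ and $|e|_\infty\le1$,*

$$\ell_n(\theta,s)-\ell_n(\theta_0,\psi_0)=Q(e)+r_n+o_p(1+n|\Delta_\alpha|^2),\qquad |r_n|\prec|e|_\infty(\|e\|_n^2+\bar q).$$

Call a sequence of random sieve points *local* if $\Pr(|\Delta|\le1/\log n)\to1$ and $\|e\|_n^2\prec\bar q$.

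**Lemma 4** (Localization) *The estimator $(\hat\theta,\hat\psi)$ and the maximizer under $\mathbf H\theta=\mathbf H\theta_0$ are local.*

**Lemma 5** *Suppose $\mathbf I_n^{-1/2}\langle\mathbf X^*,\mathbf b\rangle_n=o_p(1)$. Then*

$$\mathbf I_n^{1/2}(\hat\theta-\theta_0)=\mathbf I_n^{-1/2}S(\mathbf X^*)+o_p(1),$$

*and this vector is asymptotically standard normal. Moreover, $lrt(\mathbf H)\to\chi^2_{\operatorname{rank}\mathbf H}$ and $\|e(\hat\theta,\hat\psi)\|_n=O_p(q^{1/2}+\|\mathbf b\|_n)$.*

**Lemma 6** *Let each of $n$ independent observations produce at most one point $(\omega_i,t_i)\in(0,\infty)\times[-1,1]$. Suppose that, for every $v>0$, the expected number of points with $\omega_i>v$ is at most $Cv^{-\gamma}$, where $0<\gamma<1$. Given which observations produce points and given the weights $\omega_i$, let the $t_i$ be independent with densities at most $C$.*

*Fix an integer $D\ge2+1/(2\gamma)$. There are a linear map $f\mapsto p_f$ into the polynomials of degree below $D$ and a variable $J$, both depending only on the points, such that*

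$$|p_f|^2+\sum_i\omega_i\{f_i-p_f(t_i)\}^2\le J|f|_\infty^2,\qquad\Pr(J>v)\lesssim v^{-(1+4\gamma)/2}.$$

*Here $|p_f|$ is the norm of the coefficient vector.*

*Remark 5* Lemma 2 is the main tool for Theorems 1 and 2. It bounds the effect of a perturbation by a capped sum of means, although the uncapped sum can be far larger. Lemma 6 produces the threshold $1/4$.

The other ingredients are adapted from the literature: matrix concentration for spline designs (Chen and Christensen 2015), Hellinger bounds for sieve likelihoods (Wong and Shen 1995), quadratic expansion of a profile likelihood (Murphy and van der Vaart 2000), and integration by parts against a smooth prior (Gill and Levit 1995).

### A.2 Proof of Lemma 1

Put $d_i=\Pr(y_i>0\mid\mathbf w_i)$ for moderate $i$, and $d_i=B_i$ for large $i$. For scalar arrays and $\Lambda\in\{1,\Lambda^-\}$ let

$$|f|_\Lambda^2=\sum_id_i(\lambda_i\wedge\Lambda)I_{\{|\mathbf x_i|\le C_0\log2\Lambda\}}f_i^2.$$

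By (8), this seminorm of the second component of an array is at most a constant times its $\|\cdot\|_n$ norm. Chebyshev's inequality gives $|1|_\Lambda^2\lesssim n\mu(\Lambda)$.

We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). Suppose independent positive semidefinite $j\times j$ matrices have norms at most $b$ and expectations summing to the identity. Then the eigenvalues of their sum lie in $[1/2,3/2]$, except with probability at most $2je^{-1/(10b)}$.

Fix $\phi$ near $\phi_0$, and apply this to $|\cdot|_\Lambda^2$ on the functions $\mathbf v^{\rm T}\mathbf t+s(u_\phi)$. By C5(b) and (7), we may take

$$b\lesssim\frac{\Lambda q^{1+a}\log^22\Lambda}{n\mu(\Lambda)}\lesssim\log^{-2}n.$$

The exceptional probability is smaller than every power of $1/n$. The Gram matrices are Lipschitz in $\phi$ with a constant polynomial in $n$. A union bound over a grid therefore gives, simultaneously for $\phi$ near $\phi_0$,

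$$|\mathbf v^{\rm T}\mathbf t+s(u_\phi)|_\Lambda^2\gtrsim n\mu(\Lambda)\big(|\mathbf t|^2+\|s\|_2^2/\log^22\Lambda\big). \tag{11}$$

The same argument without weights gives $\sum_is^2(u_\phi(\mathbf z_i))\lesssim n\|s\|_2^2$.

For $\mathbf x_i$ in a large fixed ball, $\mathbf F_i$ is uniformly positive definite. By C2, every array with first components $\mathbf w_i^{\rm T}\Delta_\alpha$ therefore has squared norm at least $cn|\Delta_\alpha|^2$. Together with (7) and (11) at $\phi_0$, this proves (9).

The second component of $e$ is

$$\mathbf v^{\rm T}\Delta_\vartheta+(s-\psi^\circ)(u_\phi)+O(q^{-r}+|\Delta_\phi|^2). \tag{12}$$

Insert this in (11) and absorb the term $|\Delta_\phi|^2$. The choice $\Lambda=1$ gives the bound on $\|s-\psi^\circ\|_2^2$ without logarithms, and $\Lambda=\Lambda^-$ bounds the first term of (10). Finally, $\sum_i|e_i|^2\lesssim n(|\Delta|^2+\|s-\psi^\circ\|_2^2+q^{-2r})$. □

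### A.3 Proof of Lemma 2

Condition C5(a) remains true with $B$ in place of $I_{\{y>0\}}$, because $\lambda e^{-\lambda}\le1$. Let $\mathcal H=\{i:B_i=1,\lambda_i>\Lambda^+\}$. The points $u_i$, $i\in\mathcal H$, have intensity at most $Cn\mu(\Lambda^+)/\Lambda^+=Cq^{3/4}$.

Join two of these points when their distance is at most $l/q$, and call the connected components clusters. The probability that some cluster has five or more points is $O\{q^{3/4}(q^{-1/4})^4\}=o(1)$. Assume that none does.

For $i\in\mathcal H$, take the Lagrange polynomial that equals one at $u_i$ and zero at the other points of its cluster. Its degree is at most three, so it belongs to $\mathcal S_n$. In its B-spline expansion, keep only the B-splines that are nonzero at some point of the cluster. The resulting spline $L_i$ has three properties.

- It satisfies $L_i(u_j)=I_{\{i=j\}}$ for $j\in\mathcal H$.
- It is supported within $C/q$ of $u_i$, and these supports overlap a bounded number of times.
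- It satisfies $\|L_i\|_\infty\lesssim A_i=\prod_j(q|u_i-u_j|)^{-1}$, where the product is over the other points of the cluster.

The last property holds because a B-spline coefficient of a spline is at most a constant times the maximum modulus of the spline on that B-spline's support.

For $0<t<1$, the function $|v|^{-t}$ is locally integrable. Hence the expected sum of $A_i^t$ over clusters of sizes two to four is at most $C\sum_{j=1}^3q^{3/4-j/4}\lesssim q^{1/2}$. Singletons have $A_i=1$. Since $\sum A_i^2\le(\sum A_i^t)^{2/t}$, we obtain $\sum_{\mathcal H}A_i^2=O_p(q^{3/4}+q^{1/t})$. As $t<1$ is arbitrary, $\sum_{\mathcal H}A_i^2\prec q$.

The array $f-\sum_{\mathcal H}f_iL_i$ vanishes on $\mathcal H$. Its squared norm is at most $C|f|_\infty^2$ times

$$\sum_{j\notin\mathcal H}F_{j,22}+\sum_{i\in\mathcal H}A_i^2\sum_{j\notin\mathcal H,\ |u_j-u_i|\le C/q}F_{j,22}.$$

Given $\mathcal H$ and its points, this has expectation at most $CN^+(1+q^{-1}\sum A_i^2)$, by (8) and C5(a). The first assertion follows. Consequently,

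$$|\Pi f|_{\Lambda^-}\lesssim|f|_{\Lambda^-}+\|\Pi^\perp f\|_n\prec(N^+)^{1/2}|f|_\infty.$$

Now (7) and (11) give the second assertion. □

### A.4 Proof of Lemma 3

With probability tending to one, $y_i\le\log^3n$ for all moderate $i$. For such observations, the first three derivatives of the log density are bounded by a power of $\log n$ within distance one of $\eta_i$. Truncation at $y_i\le\log^3n$ changes the conditional moments used below by less than every power of $1/n$.

For large $i$, use the Poisson cumulant function $B_i\lambda_i(e^t-1-t)$. For a fixed $f$, Bernstein's inequality then gives

$$|S(f)|\le Ct^{1/2}\|f\|_n+t|f|_\infty\log^Cn$$

for $t\ge1$, outside a subset of the truncation event of conditional probability $2e^{-t}$. The sieve has a net of any polynomially small mesh with $\exp\{O(q\log n)\}$ points. A union bound proves (a).

For (b), expand the moderate terms to third order. The cubic remainder is $\prec|e|_\infty\sum|e_i|^2$. By Hoeffding's inequality on the same net, replacing the Hessians by their expectations $-\mathbf F_i$ costs

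$$\prec q^{1/2}\Big(\sum|e_i|^4\Big)^{1/2}+n^{-1}\le q^{1/2}|e|_\infty\Big(\sum|e_i|^2\Big)^{1/2}+n^{-1}.$$

By (10), both errors have the stated size.

With probability tending to one, every large observation with $y_i=0$ has $B_i=0$ and $\eta_{1i}\ge-2\log n$. Since

$$\log\{\pi+(1-\pi)e^{-\lambda}\}=\log\pi+\log(1+e^{-\eta_1-\lambda}),$$

the large observations contribute their complete-data log-likelihood, up to a total error $o(1)$, whenever $|e|_\infty\le1$.

The Poisson part of this log-likelihood equals its share of $Q(e)$ up to $C|e|_\infty\|e\|_n^2$. The logistic part has score $o_p(n^{1/2})$ and Hessian uniformly $o_p(n)$, because $E|\mathbf w|^2I_{\{\lambda>\log^2n\}}\to0$. It therefore changes by $o_p(1+n|\Delta_\alpha|^2)$. □

### A.5 Proof of Lemma 4

Lemma 2 gives $\|\mathbf b\|_n^2\prec N^+q^{-2r}\le\bar q$ and $\|\Pi\psi_0-\psi_0\|_\infty\prec\kappa\bar q^{1/2}$. Thus $(\theta_0,\Pi\psi_0)$ lies in the sieve with probability tending to one, and its array $e$ is $\mathbf b$. By Lemma 3, either maximizer $(\theta,s)$ satisfies

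$$\{\ell_n(\theta_0,\psi_0)-\ell_n(\theta,s)\}_+\prec\bar q. \tag{13}$$

In particular, its log-likelihood exceeds $-n^C$. Since all log probabilities are negative, its fitted means are polynomially bounded wherever $y_i>0$. Where $y_i=0$, we have $|\dot\ell_2|=\lambda/(1+e^{\eta_1+\lambda})\le1+|\eta_1|$ at every parameter value. Also $|\dot\ell_1|\le1$ everywhere. The maximizer can therefore be rounded to a fixed net of $\exp\{O(q\log n)\}$ points while changing $\ell_n$ by at most one.

For a net point, let $1-H^2$ be its Hellinger affinity with the truth. The square root of its likelihood ratio has expectation at most $e^{-nH^2}$. Markov's inequality, a union bound and (13) give $H^2\prec\bar q/n$ for the rounded maximizer.

On each fixed ball of $\mathbf x$ values, $H^2$ bounds a constant multiple of the mean squared error of the predictors. Conditions C2 and C4 give consistency. Then (12), C2, and C5(b) at $\Lambda=1$ give

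$$|\Delta|^2+\|s-\psi^\circ\|_2^2\prec\bar q/n. \tag{14}$$

By (6) and (7), $|e|_\infty\prec(M_n+q^{(1+a)/2})(\bar q/n)^{1/2}=O(n^{-c})$. Lemma 3 now applies, with error terms $o_p(\|e\|_n^2+\bar q)$. With (13), it yields $\|e\|_n^2\prec q^{1/2}\|e\|_n+\bar q$. Hence $\|e\|_n^2\prec\bar q$. □

### A.6 Proof of Lemma 5

*Normality of the score.* For a unit vector $\mathbf t$, let $f=\mathbf X^*\mathbf I_n^{-1/2}\mathbf t$. Then $\|f\|_n=1$, and (9) gives $|f|_\infty\prec M_nn^{-1/2}+\kappa=O(n^{-c})$.

After truncation, the moderate summands of $S(f)$ are uniformly $o_p(1)$. For a large observation, the logarithm of the characteristic function of its summand at a fixed argument $v$ is $-\tfrac12v^2B_i\lambda_if_{i2}^2\{1+O(|f|_\infty)\}$. Thus $\mathbf Z_n=\mathbf I_n^{-1/2}S(\mathbf X^*)$ is asymptotically standard normal given $\mathcal G$, in probability.

*Expansion at local points.* Write

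$$e=\mathbf X\Delta+s-\psi_0+\rho,\qquad\rho_i=s(u_\phi(\mathbf z_i))-s(u_i)-\psi_0'(u_i)\dot u_i^{\rm T}\Delta_\phi.$$

At a local point, Lemma 1 gives

$$\|s-\psi^\circ\|_\infty+|\Delta_\phi|\prec\kappa\bar q^{1/2}. \tag{15}$$

Since $q^{-r}\le\kappa\bar q^{1/2}$, it follows from (7), (9) and (15) that

$$|\rho|_\infty\lesssim|\Delta_\phi|(\|s'-\psi_0'\|_\infty+|\Delta_\phi|)\prec R\,(N^-)^{-1/2}q\kappa\bar q^{1/2}.$$

Lemma 2 then gives

$$\|\Pi^\perp\rho\|_n\prec R\delta_n\bar q^{-1/2},\qquad|\Pi^\perp\rho|_\infty\prec\kappa R\delta_n\bar q^{-1/2}. \tag{16}$$

By Lemma 2, the family $\Pi^\perp\rho$ has a polynomial Lipschitz constant with probability tending to one. Lemma 3(a) and (6) give $S(\Pi^\perp\rho)=o_p(1+R)$. Since $\Pi^\perp e=\mathbf X^*\Delta+\mathbf b+\Pi^\perp\rho$ and $\|\mathbf b\|_n\prec\bar q^{1/2}$,

$$Q(\Pi^\perp e)=Q(\mathbf b)+\Delta^{\rm T}S(\mathbf X^*)-\tfrac12R^2+o_p(1+R^2).$$

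Here we used the assumption on $\langle\mathbf X^*,\mathbf b\rangle_n$.

Let $\hat s$ be the spline with $\langle\hat s,s\rangle_n=S(s)$ for all $s\in\mathcal S_n$. Then $E(\|\hat s\|_n^2\mid\mathcal G)=\dim\mathcal S_n$, and

$$Q(e)=\tfrac12\|\hat s\|_n^2-\tfrac12\|\Pi e-\hat s\|_n^2+Q(\Pi^\perp e).$$

At a local point, $|e|_\infty=o_p(1)$ and $|e|_\infty\prec M_nn^{-1/2}R+\kappa\bar q^{1/2}$. By (6), the term $r_n$ in Lemma 3 is $o_p(1+R)$. Hence, with $c_n$ free of $(\theta,s)$,

$$\ell_n(\theta,s)=c_n-\tfrac12\|\Pi e-\hat s\|_n^2-\tfrac12|\mathbf I_n^{1/2}\Delta-\mathbf Z_n|^2+o_p(1+R^2). \tag{17}$$

*Choice of the spline.* We show that for each random $\Delta$ with $R=O_p(1)$, some local point has $\Pi e=\hat s$. Write $s=\psi^\circ+g$, and let $(Tg)_i=g(u_\phi(\mathbf z_i))-g(u_i)$. The equation $\Pi e=\hat s$ becomes

$$g+\Pi Tg=\hat s+\Pi(\psi_0-\psi^\circ)-\Pi\mathbf X\Delta-\Pi\rho(\theta,\psi^\circ).$$

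By Lemmas 1 and 2, the right side has supremum norm $\prec\kappa\bar q^{1/2}$. The operator $\Pi T$ on $(\mathcal S_n,\|\cdot\|_\infty)$ has norm $\prec\kappa(N^+)^{1/2}q|\Delta_\phi|\prec\delta_n$.

So there is a solution with $\|g\|_\infty\prec\kappa\bar q^{1/2}$. The resulting point lies in the sieve and satisfies (15), and hence (16). It is local because $\|e\|_n\le\|\hat s\|_n+R+\|\mathbf b\|_n+o_p(1)$.

*Conclusion.* Compare the estimator, which is local by Lemma 4, with the point just constructed for $\Delta=\mathbf I_n^{-1/2}\mathbf Z_n$. Equation (17) first gives $R=O_p(1)$ at the estimator. It then shows that both squared terms in (17) are $o_p(1)$ there. This proves the expansion and the bound on $\|e\|_n$.

The same comparison within $\{\mathbf H\Delta=0\}$ shows that $lrt(\mathbf H)$ is, up to $o_p(1)$, the squared distance from $\mathbf Z_n$ to $\mathbf I_n^{1/2}\ker\mathbf H$. This subspace is $\mathcal G$-measurable and has codimension $\operatorname{rank}\mathbf H$, which gives the chi-squared limit. □

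### A.7 Proof of Lemma 6

Number the points by decreasing weight. If there are fewer than $D+1$, add points of weight zero with independent uniform positions and $f_i=0$. Put $\bar\omega_j=\omega_j\vee1$ and

$$T=1+\sum_i(\omega_i\wedge1),\qquad A_j=\max_{i\le j}\prod_{i'\le j,\ i'\ne i}\frac2{|t_i-t_{i'}|}.$$

The polynomial that interpolates the first $j$ values has coefficients $O(A_j|f|_\infty)$. The remaining weights sum to at most $T\bar\omega_{j+1}$. Choosing the best of $j=1,2,D$, we may take

$$J=CT\min(\bar\omega_2,\ A_2^2\bar\omega_3,\ A_D^2\bar\omega_{D+1}).$$

The variable $T-1$ is a sum of independent variables in $[0,1]$. Its mean is at most $C\int_0^1v^{-\gamma}dv$, so $Ee^T\le C$. We claim that, for $v_1\ge v_2\ge v_3>0$,

$$\Pr(T\bar\omega_2>v_1,\ T\bar\omega_3>v_2,\ T\bar\omega_{D+1}>v_3)\lesssim(v_1\vee1)^{-2\gamma}(v_2\vee1)^{-\gamma}(v_3\vee1)^{-(D-2)\gamma}. \tag{18}$$

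To see this, restrict to $2^j\le T<2^{j+1}$. List $v_1$ twice, $v_2$ once and $v_3$ a total of $D-2$ times, and divide each entry by $2^{j+1}$. Every resulting threshold that is at least one must be exceeded by a distinct observation. The other observations must contribute at least $2^j-D-2$ to $T$. A union bound and independence give the right side of (18) times $C2^{j(D+1)\gamma}e^{-2^j}$. Summing over $j$ proves the claim.

At the cost of a constant factor in probabilities, we may take $t_1,\ldots,t_D$ independent, uniform, and independent of the weights. Choose $\varrho\in(0,1)$ with $\varrho+2\gamma>1$.

For $i\ge3$, one of $t_1,t_2$ is at distance at least $|t_1-t_2|/2$ from $t_i$. Thus each product in $A_D$ has a factor that is at most $2A_2$. The $\varrho$th powers of the other factors can be integrated successively over $t_3,\ldots,t_D$. This gives

$$E\{(A_D/A_2)^\varrho\mid t_1,t_2\}\le C.$$

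Apply (18) with $(v_1,v_2,v_3)=(v,v/A_2^2,v/A_D^2)$. Since $2(D-2)\gamma\ge\varrho$, for $v\ge1$ we get

$$\Pr(J>Cv)\lesssim v^{-2\gamma}E\{\min(1,A_2v^{-1/2})^{2\gamma+\varrho}\}\lesssim v^{-2\gamma-1/2}.$$

The last step uses $\Pr(A_2>t)\lesssim1/t$ and $2\gamma+\varrho>1$. □

### A.8 Proof of Theorem 1

By (4) and C5, $E(y\mid u)\le C$ and $c\le E(F_{22}\mid u)\le C$. The Cauchy–Schwarz inequality gives $\|\mathbf h^*\|_2<\infty$. Dominated convergence and the density of splines in $L_2$ then give $\tau_n\to0$.

Let $\tilde{\mathbf X}$ be obtained from $\mathbf X$ by subtracting $\mathbf h^{*\rm T}(u)$ from its second row, so that $\ell^*=\tilde{\mathbf X}^{\rm T}\dot\ell$. Split $\tilde{\mathbf X}=\tilde{\mathbf X}_\le+\tilde{\mathbf X}_>$ according to whether $\lambda_i\le n/q^{1+a}$. We treat the columns separately. By (8),

$$\|\tilde{\mathbf X}_>\|_n^2+\|\Pi^\perp\mathbf h^*\|_n^2=O_p(n\tau_n).$$

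Let $g_i$ be the second component of $\mathbf F_i\tilde{\mathbf X}_{\le,i}$. For large $i$, the second rows of $E(\mathbf F_i\mid\mathbf w_i)$ and $\mathbf F(\eta_i)$ differ by $O(\lambda_i^2e^{-\lambda_i})$, which is smaller than every power of $1/n$. By the definition of $\mathbf h^*$, the second component of $\mathbf F(\eta)\tilde{\mathbf X}$ has conditional mean zero given $u$. The Cauchy–Schwarz inequality and $F_{i,22}\le\lambda_i$ therefore give

$$\|E(g_i\mid u_i)\|_2^2\lesssim\tau_n,\qquad Eg_i^2\lesssim n\tau_n/q^{1+a}.$$

Let $(b_j)$ be an orthonormal basis of $(\mathcal S_n,\|\cdot\|_2)$. By (7), $\sum_jb_j^2\lesssim q^{1+a}$ pointwise. Use Bessel's inequality for the means and independence for the variances. This gives

$$\sum_jE\langle\tilde{\mathbf X}_\le,b_j\rangle_n^2\lesssim n^2\tau_n,\qquad E\langle\tilde{\mathbf X}_\le,\psi_0-\psi^\circ\rangle_n^2\lesssim n^2\tau_nq^{-2r}.$$

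The first bound and (9) imply $\|\Pi\tilde{\mathbf X}_\le\|_n^2=O_p(n\tau_n)$. Since $\mathbf X^*=\tilde{\mathbf X}-\Pi\tilde{\mathbf X}+\Pi^\perp\mathbf h^*$,

$$\|\mathbf X^*-\tilde{\mathbf X}\|_n^2=O_p(n\tau_n). \tag{19}$$

Large observations contribute $o_p(n)$ to $\langle\tilde{\mathbf X},\tilde{\mathbf X}\rangle_n$. They contribute $o_p(n^{1/2})$ to both $S(\tilde{\mathbf X})$ and $\sum\ell_i^*$. The law of large numbers, (19), and the conditional variance of $S(\mathbf X^*-\tilde{\mathbf X})$ now give

$$\mathbf I_n/n\to\mathbf I(\theta_0)\ \text{in probability},\qquad S(\mathbf X^*)=\sum_i\ell_i^*+o_p(n^{1/2}).$$

The limit is nonsingular by (9).

Finally, $\|\mathbf b\|_n\le\|\psi_0-\psi^\circ\|_n=O_p(n^{1/2}q^{-r})$, and

$$\langle\mathbf X^*,\mathbf b\rangle_n=-\langle\mathbf X^*,\psi_0-\psi^\circ\rangle_n=O_p(n\tau_n^{1/2}q^{-r})=o_p(n^{1/2}).$$

Lemma 5 gives the two limit laws. Its bound on $\|e\|_n$ and Lemma 1 give the rate for $\hat\psi$. □

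### A.9 Proofs of Theorem 2 and Corollary 1

Lemma 2 gives $\|\mathbf b\|_n^2\prec N^+q^{-2r}$, so $\|\mathbf b\|_n=o_p(1)$. Since $|\mathbf I_n^{-1/2}\langle\mathbf X^*,\mathbf b\rangle_n|\le\|\mathbf b\|_n$, Lemma 5 applies. The rates follow from (9).

In the corollary, $\mu(\Lambda)\asymp\Lambda^{1-\gamma}$ for $\gamma<1$, and $\mu(\Lambda)\asymp\log2\Lambda$ for $\gamma=1$. This gives the stated orders of $N^-$. Up to logarithmic factors,

$$N^+=n^{1/\gamma}q^{-3(1/\gamma-1)/4},\qquad N^-=n^{1/\gamma}q^{-(1+a)(1/\gamma-1)}.$$

The right inequality in (5) gives $N^+q^{-2r}=O(n^{-\epsilon})$, so that $\bar q\asymp q$. With $m$ large, the two left inequalities give the last two parts of (3). □

### A.10 Proof of Theorem 3

Let $G_k$ equal $k$, $k\log k$ or $k^{2/(1+4\gamma)}$ according as $\gamma>1/4$, $\gamma=1/4$ or $\gamma<1/4$. Then $\varepsilon_n\asymp k_n^{-r}G_{k_n}^{-1/2}$ and $k\lesssim G_k\lesssim k^2$.

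**Part (a).** All bounds are uniform over $\mathcal N_n$. Let $n^c\le k\le k_n$, and suppose a preliminary value $\tilde\vartheta$ satisfies $|\tilde\vartheta-\vartheta|\le k^{-r}$. From two fresh samples of size $\asymp k^{1+2r\gamma}$, we construct an estimator with error $O_p(k^{-r}G_k^{-1/2})$.

*Levels.* Put $\sigma_j=\sigma^j$ and $m_j=k\sigma_j^{1+4\gamma}$, for those $j\ge0$ with $m_j\ge1$. Then $\sum_j\sigma_j^{-2}m_j\asymp G_k$.

An observation has level $j$ if $y>0$ and $\mathbf x$ lies in the ball of C6 with $t=\log(k^{2r}/\sigma_j^2)$. The constant $\sigma\in(0,1)$ is chosen so that these balls are disjoint. On them $|\mathbf x|\lesssim\log n$, so $\lambda$ and $1-\pi$ vary by bounded factors over $\mathcal N_n$ and over $\mathbf z$. Level $j$ thus has probability $\asymp k^{-2r\gamma}\sigma_j^{2\gamma}$, and its means satisfy $\lambda\asymp k^{2r}/\sigma_j^2$.

In this part, $u_i$ and $\dot u_i$ are evaluated at $\tilde\phi$. For an observation that has a level, put $Y_i=\log y_i-\mathbf x_i^{\rm T}\tilde\beta$. Then

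$$Y_i=\psi(u_i)+\mathbf x_i^{\rm T}(\beta-\tilde\beta)+\psi'(u_i)\dot u_i^{\rm T}(\phi-\tilde\phi)+O(k^{-2r})+\epsilon_i, \tag{20}$$

where $\epsilon_i=\log(y_i/\lambda_i)$. Given $\mathbf w_i$ and $y_i>0$, its mean and second moment are $O(1/\lambda_i)$.

*Local polynomials.* Divide $\mathcal U$ into $k$ equal blocks, and each block into $2\lceil r\rceil$ equal parts. A block is usable if the first sample has a level-0 index in each odd-numbered part. This has probability at least $c$. Increasing functions of disjoint sets of multinomial counts are negatively correlated, so at least $ck$ blocks are usable with probability tending to one.

In a usable block, let $\hat p$ interpolate $Y$ at the first such observation in each odd-numbered part. The nodes are separated by $c/k$. The second term of (20) is constant on a level up to $O(k^{-r})$. Therefore

$$W=1+k^{r-1}\sup_{\rm block}|\hat p'-\psi'|$$

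has a bounded second moment.

Let $g$ be the value of $\hat p'$ at the center of the block. Since $r\ge2$ and $\delta_0$ is small, Chebyshev's inequality shows that $c\le|g|\le C$ in all usable blocks with probability tending to one. The average of $W^2$ over these blocks is $O_p(1)$. We now condition on the first sample.

*Pairs.* For each $j$, divide each usable block into cells of length $\asymp\sigma_j/k$. If a cell contains at least two level-$j$ indices from the second sample, pair the first two observations.

A cell has expected count $\asymp\sigma_j^{1+2\gamma}$, so it yields a pair with probability $\asymp\sigma_j^{2+4\gamma}$. The expected number of level-$j$ pairs in a usable block is therefore $\asymp m_j/k$. The total number of such pairs is at least $cm_j$, except with probability $C/m_j$.

For a pair $(i,i')$ put

$$\mathbf V=\begin{pmatrix}\mathbf x_i-\mathbf x_{i'}\\g(\dot u_i-\dot u_{i'})\end{pmatrix},\qquad Z=Y_i-Y_{i'}-\hat p(u_i)+\hat p(u_{i'}).$$

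Add to $\tilde\vartheta$ the least-squares coefficient of $Z$ on $\mathbf V$, giving weight $\sigma_j^{-2}$ to pairs of level $j$. If the Gram matrix is singular, keep $\tilde\vartheta$.

*The Gram matrix.* Given all levels and indices, the pairs are independent and $\mathbf V$ is bounded. Consider the conditional law of $(\mathbf x,\mathbf z)$ for a member of a pair. It has a density with respect to the product of two laws: that of $\mathbf x$ given its level, and that of $\mathbf z$ given its index. This density is bounded above and below, and is uniformly Lipschitz in $\mathbf z$ up to a normalizing factor.

By C6 and C7, the conditional covariance of $\mathbf V$ is bounded below. Its conditional mean is $O(1/k)$, because the two indices lie in the same cell.

Fix $m_0$, and apply Chebyshev's inequality at each level with $m_j\ge m_0$. The weighted Gram matrix is then at least $c(m_0)G_k$ times the identity, except with probability $C/m_0$. Its inverse is therefore $O_p(G_k^{-1})$.

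*The residuals.* By (20),

$$Z-\mathbf V^{\rm T}(\vartheta-\tilde\vartheta)=\{(\psi-\hat p)(u_i)-(\psi-\hat p)(u_{i'})\}+(\epsilon_i-\epsilon_{i'})+O(Wk^{-r-1}).$$

The term in braces is $O(W\sigma_jk^{-r})$ and is fixed by the conditioning. Thus $\mathbf V$ times the first two terms has conditional mean $O(Wk^{-r-1})$ and conditional variance $O(W^2\sigma_j^2k^{-2r})$.

The weighted sum of $\mathbf V$ times the residual is therefore $O_p(k^{-r}G_k^{1/2}+k^{-r-1}G_k)$. Since $G_k\lesssim k^2$, the updated estimator has error $O_p(k^{-r}G_k^{-1/2})$.

*Iteration.* Reserve half the data and keep the observations with $\mathbf x$ in a large fixed ball. Compute the spline estimator from them, with $q\asymp n^{1/(2r+1)}$ and $|\theta-\theta_0|\le1/\log n$.

The means in this subsample are bounded, so a uniform spline approximation of the true link gives (13) with $\bar q\asymp q$. For small $\delta_0$, C5(b) at $\Lambda=1$ holds uniformly over $\mathcal N_n$. The argument for (14) gives an error $\prec n^{-r/(2r+1)}$, which is $o_p(n^{-1/3})$.

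Start the update with $k=\lfloor n^{1/(3r)}\rfloor$. An update at resolution $k$ has error $O_p(k^{-r-1/2})$, so the next may use resolution $\min(\lfloor k^{1+1/(3r)}\rfloor,k_n)$. A bounded number of updates, on disjoint parts of the other half of the data, reaches $k_n$. This proves (a).

**Part (b).** Write $k=k_n$. Fix $\alpha_0$ and $\beta_0$, and let $\phi_t=\phi_0+t\mathbf e$ for a unit vector $\mathbf e$. Choose a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_j\chi(\cdot-j)=1$. Consider the random link

$$\psi(v)=\psi_0(v)+\delta_1k^{-r}\sum_{j=0}^k\chi(kv-j)\,p_{\mathbf c_j}(kv-j).$$

Here $p_{\mathbf c_j}$ is the polynomial with coefficient vector $\mathbf c_j\in\mathbb R^D$, with $D$ as in Lemma 6. All coefficients are independent, with a fixed smooth density supported in $[-1,1]$ and having finite Fisher information. Let $\varpi$ be their joint density. For a small constant $\delta_1$, $0\le t\le\varepsilon_n$ and large $n$, these parameters lie in $\mathcal N_n$.

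Reveal all $B_i$ to the statistician. The law of $(\mathbf w_i,B_i)$ depends on neither $t$ nor $\mathbf c$. Let $p_{t,\mathbf c}$ be the density of the enlarged data, and let $P_t=\int p_{t,\mathbf c}\,\varpi\,d\mathbf c$ be the mixture density. We bound the $L_1$ norm of $\partial P_t/\partial t$.

Fix $t$, and evaluate $u_i$ and $\dot u_i$ at $\phi_t$. For each $j$, apply Lemma 6 to the observations with $B_i=1$ and $|ku_i-j|<1$, using

$$\omega_i=k^{-2r}\exp(\mathbf x_i^{\rm T}\beta_0),\qquad t_i=ku_i-j.$$

By C3 and C6, the expected number of weights above $v$ is at most $C(n/k)(k^{2r}v)^{-\gamma}\lesssim v^{-\gamma}$. The conditional densities of the $t_i$ are bounded, because of C3 and because $1-\pi$ varies by a bounded factor with $\mathbf z$.

Let $J_j$ be the variable given by the lemma. Let $\mathbf a_j$ be the coefficient vector of $p_f$ for the bounded array $f_i=\psi'(u_i)\mathbf e^{\rm T}\dot u_i$. This vector is an affine function of $\mathbf c$. The integral of a divergence vanishes, so

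$$\frac{\partial P_t}{\partial t}=\int\Big\{\varpi\frac{\partial p_{t,\mathbf c}}{\partial t}-\frac{k^r}{\delta_1}\sum_j\operatorname{div}_{\mathbf c_j}(\mathbf a_j\,p_{t,\mathbf c}\,\varpi)\Big\}\,d\mathbf c.$$

Hence $\|\partial P_t/\partial t\|_1\le E|Z_1|+\delta_1^{-1}k^rE|Z_2|$, where

$$Z_1=\sum_iB_i(y_i-\lambda_i)\Big\{f_i-\sum_j\chi(ku_i-j)\,p_{\mathbf a_j}(ku_i-j)\Big\},$$

$$Z_2=\sum_j\big(\mathbf a_j^{\rm T}\nabla_{\mathbf c_j}\log\varpi+\operatorname{div}_{\mathbf c_j}\mathbf a_j\big).$$

Condition on all $(\mathbf w_i,B_i)$. By convexity and $\lambda_i\lesssim k^{2r}\omega_i$, the second moment of $Z_1$ is at most $Ck^{2r}\sum_jJ_j$.

For $Z_2$, split $\mathbf a_j$ into the part arising from $\psi_0'$ and the remainder. The first part is free of $\mathbf c$, so its contribution has second moment at most $C\sum_jJ_j$. The remainder and its partial derivatives in $\mathbf c$ are $O(k^{1-r}J_j^{1/2})$. Their contribution has absolute mean at most $Ck^{1-r}\sum_jJ_j^{1/2}\lesssim(\sum_jJ_j)^{1/2}$. Thus

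$$\|\partial P_t/\partial t\|_1\lesssim k^rE\Big(\sum_jJ_j\Big)^{1/2}.$$

Truncate at $v_0=k^{2/(1+4\gamma)}$. The tail bound of Lemma 6 gives, in each of the three cases,

$$E\Big(\sum_jJ_j\Big)^{1/2}\le\Big\{\sum_jE(J_jI_{\{J_j\le v_0\}})\Big\}^{1/2}+\sum_jE(J_j^{1/2}I_{\{J_j>v_0\}})\lesssim G_k^{1/2}.$$

It follows that $\|P_t-P_0\|_1\le Ct/\varepsilon_n$. For $t=2c\varepsilon_n$ with $c$ small, the total variation distance is at most $1/2$. The events $\{|\check\phi-\phi_0|<c\varepsilon_n\}$ and $\{|\check\phi-\phi_t|<c\varepsilon_n\}$ are disjoint, so the two mixture error probabilities sum to at least $1/2$. Each is at most the supremum over $\mathcal N_n$, which proves (b). □
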